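\documentclass{llncs}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\PO}{PO}
\DeclareMathOperator{\LPO}{LPO}

\title{A Short Analysis of Push-Out FIFO Policies\\ for Packets with Heterogeneous Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A single core serves a FIFO buffer that holds $B$ unit-sized packets, each requiring between $1$ and $k$ processing cycles. Kogan, L\'opez-Ortiz, Nikolenko, Sirotkin, and Tugaryov showed that their Lazy-Push-Out policy $\LPO$ is $(\ln k+3+o(1))$-competitive for throughput as $B\to\infty$. We give a short charging proof of the bound $H_k+2\le\ln k+3$ for all $B$ and $k$, where $H_k$ is the $k$th harmonic number. The same charging shows that the ordinary push-out policy $\PO$, for which they left an upper bound open, is $(H_k+1)$-competitive. One further step gives $H_k+1$ for $\LPO$ too.

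{\bf Keywords}: Buffer Management, FIFO Queues, Push-Out, Online Algorithms, Competitive Analysis.
\end{abstract}

\section{Introduction}

A network processor spends more cycles on some packets than on others. If its queue is bounded and served in First-In-First-Out (FIFO) order, an expensive packet at the head can cause many cheap ones to be lost. A natural remedy is to let a cheap arrival push the most expensive packet out of a full buffer. Kogan et al.~\cite{KLNST} studied two policies of this kind. Push-Out ($\PO$) transmits each packet as early as it can, while Lazy-Push-Out ($\LPO$) transmits in batches. Their main theorem \cite[Theorem~5]{KLNST} says that on one core, with buffer size $B$ and at most $k$ cycles per packet, $\LPO$ is $\bigl(\ln k+3+\frac{o(B)}{B}\bigr)$-competitive. The purpose of this paper is to prove that theorem more simply.

\subsection{Our Contributions}

Let $H_k=1+\frac12+\dots+\frac1k\le\ln k+1$. In Section~\ref{sec:lpo} we show that, in the same single-core model, $\LPO$ is $(H_k+2)$-competitive for all $B$ and $k$. This implies the theorem above, without its error term.

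The proof in~\cite{KLNST} follows the total work in the buffer. It strengthens the optimum by two flushing rules and treats congested and uncongested iterations separately. In a congested iteration it bounds the largest packet from below by the average, and solves the resulting recurrence by an induction that holds for large $B$.

We follow each buffer cell separately, and treat an empty cell as if it held $k$ cycles of work. For every packet that it transmits, a cell then counts down once from $k$ to $0$. If the step from $j$ to $j-1$ releases $1/j$ units of credit, a countdown releases $H_k$ units. Each packet of the optimum collects a full unit, apart from some late packets that are easy to count. The argument needs no modified optimum, averaging, recurrence, or limit.

Two further results are not needed for this proof. In Section~\ref{sec:po} the same two lemmas show that $\PO$ is $(H_k+1)$-competitive. An upper bound for $\PO$ was posed as an open problem in~\cite{KLNST}, and we know of no earlier logarithmic one. In the Appendix we improve the bound for $\LPO$ to $H_k+1\le\ln k+2$.

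\subsection{Related Work}

Keslassy et al.~\cite{KKSS} introduced competitive buffer management with heterogeneous processing; Goldwasser~\cite{G} surveys the wider area. Kogan et al.~\cite{KLNST} defined the model and the policies considered here. We take three ideas from their analysis. The first is to divide time into iterations. The second is to concede the packets that the optimum holds at the end of an iteration. The third, from their Lemma~1, is that a packet with $r$ cycles that displaces one with $M$ cycles accounts for $M-r$ units of work on arrival and $r$ more while the optimum processes it. Our contribution is the cell-by-cell pricing of these units. We use none of their results.

Kogan, L\'opez-Ortiz, Nikolenko, and Sirotkin later studied other processing orders~\cite{semi} and published a journal version~\cite{journal}, which notes that the transmission rule of $\LPO$ has more than one reading. We did not have the full texts of these two papers, so our definitions and the comparison above refer to~\cite{KLNST}. As we recall it, the later work refines the same total-work argument, and its best bound for large $B$ is $\max\{1,\ln k\}+2+o(1)$.

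Harmonic prices are a standard device. They appear in the analysis of greedy set cover~\cite{C}, and a sum of harmonic numbers over resources is an instance of Rosenthal's potential~\cite{R}.

\subsection{Model Description}

Fix integers $B,k\ge1$. The buffer is initially empty and holds at most $B$ packets. The input is a finite sequence of packets, and each packet $p$ arrives with a known requirement of $r(p)\in\{1,\dots,k\}$ cycles. The \emph{residual work} of a stored packet is the number of cycles it still needs. There is one core, as in the analysis of~\cite{KLNST}, and a time slot has three phases:
\begin{enumerate}
\item[(i)] \emph{arrival}: packets arrive one by one, and each is rejected or admitted, possibly pushing out a stored packet;
\item[(ii)] \emph{processing}: the residual work of at most one stored packet falls by one;
\item[(iii)] \emph{transmission}: a packet with no residual work leaves the buffer.
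\end{enumerate}
A packet that is rejected or pushed out is \emph{dropped} and never returns.

We write $|\ALG|$ for the number of packets that an algorithm $\ALG$ eventually transmits. It is \emph{$\alpha$-competitive} if $|\OPT|\le\alpha|\ALG|$ on every input, where $\OPT$ is an optimal offline schedule. Our proofs do not require $\OPT$ to respect FIFO order. An \emph{$\OPT$ packet} is a packet that $\OPT$ transmits.

\subsection{The Algorithms}

Both policies admit an arriving packet $p$ at the tail of the queue if there is room. If the buffer is full, they find the first packet $q$ of largest residual work. If that work exceeds $r(p)$, they drop $q$ and admit $p$ at the tail; otherwise they reject $p$. Thus the number of stored packets falls only at transmissions.

$\PO$ always processes the head of the queue.

$\LPO$ works in \emph{iterations}. While some stored packet has residual work at least $2$, it processes the first such packet. When it finds that all stored packets have residual work $1$, it \emph{marks} them, and then finishes and transmits them in order, one per slot. (It does not matter for us whether this test comes before or after the arrivals of a slot.) Admission continues meanwhile, but no arrival can push out a marked packet. The iteration ends with the slot in which the last marked packet leaves. The next one begins with the first later slot in which a packet is stored or arrives. Unlike~\cite{KLNST}, we count the transmission slots as part of the iteration.

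Every arrival falls in some iteration, and $\LPO$ processes a packet in every slot of an iteration.

\section{Competitiveness of Push-Out Policies}

\subsection{Upper Bound for $\LPO$}
\label{sec:lpo}

\begin{theorem}
\label{thm:lpo}
For all $B,k\ge1$, $\LPO$ is $(H_k+2)$-competitive, and hence $(\ln k+3)$-competitive.
\end{theorem}

Let $\ALG$ be either $\LPO$ or $\PO$. View its buffer as $B$ storage cells, unrelated to positions in the queue. An admitted packet takes an empty cell or the cell of the packet it pushes out, and never moves. The \emph{level} of a cell is the residual work of its packet, or $k$ if the cell is empty. A level rises only at a transmission, when it returns from $0$ to $k$.

Each step of a level from $j$ down to $j-1$ releases $1/j$ units of \emph{credit}; a larger fall counts as several steps. Every cell starts and finishes at level $k$, so
\begin{equation}
\label{eq:total}
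\text{the total credit released is } H_k\,|\ALG|.
\end{equation}
Credit released by an arrival goes to the arriving packet. Credit released in a processing phase goes to the packet that $\OPT$ processes in that phase, if there is one.

\begin{lemma}
\label{lem:credit}
Let $p$ be an $\OPT$ packet, and let $M$ be the highest level just before $p$ arrives. Suppose that whenever $\OPT$ processes $p$, $\ALG$ processes a packet of residual work at most $M$. Then $p$ collects at least one unit of credit.
\end{lemma}
\begin{proof}
Each of the $r(p)$ slots in which $\OPT$ processes $p$ gives it at least $1/M$. This suffices if $r(p)\ge M$. If $r(p)<M$, then $\ALG$ admits $p$ to a cell of level $M$: either the cell is empty and $M=k$, or $p$ pushes out a packet of largest residual work. The level falls to $r(p)$, so $p$ receives $M-r(p)$ further payments of at least $1/M$ each.\qed
\end{proof}

Call an $\OPT$ packet \emph{late} for an interval of slots if it arrives during the interval and $\OPT$ transmits it after the interval.

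\begin{lemma}
\label{lem:late}
If $\ALG$ transmits $m$ packets during an interval and holds $c$ packets at its end, then at most $\min\{B,m+c\}$ packets are late for the interval.
\end{lemma}
\begin{proof}
$\OPT$ holds all the late packets at the end of the interval, so there are at most $B$. During the interval $\ALG$ never holds more than $m+c$ packets. If $m+c<B$, it therefore drops nothing, and at most $m+c$ packets arrive.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lpo}]
Let $p$ be an $\OPT$ packet that is not late for the iteration in which it arrives, and let $M$ be the highest level just before it arrives. No level rises before the marking of this iteration, and after the marking $\LPO$ processes only packets of residual work $1$. So in every slot from the arrival of $p$ to the end of the iteration, $\LPO$ processes a packet of residual work at most $M$. By Lemma~\ref{lem:credit}, $p$ collects a unit of credit. By~\eqref{eq:total}, there are at most $H_k|\LPO|$ such packets.

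Let $m_i$ be the number of packets that $\LPO$ transmits in iteration $i$, with $m_i=0$ beyond the last iteration. At the end of iteration $i$ it holds at most $m_{i+1}$ packets, since their number cannot fall before the next marking. By Lemma~\ref{lem:late}, there are at most $\sum_i(m_i+m_{i+1})\le2|\LPO|$ late packets in all. Hence $|\OPT|\le(H_k+2)|\LPO|$.\qed
\end{proof}

\subsection{Upper Bound for $\PO$}
\label{sec:po}

For $\LPO$, the hypothesis of Lemma~\ref{lem:credit} came from laziness. For $\PO$ it comes from FIFO order.

\begin{theorem}
\label{thm:po}
For all $B,k\ge1$, $\PO$ is $(H_k+1)$-competitive.
\end{theorem}
\begin{proof}
Divide the slots in which $\PO$ processes a packet into successive \emph{rounds}. A round ends with the first slot after which $\PO$ has transmitted $B$ packets in that round or has an empty buffer. Each round is an interval, and each arrival falls in a round. When Lemma~\ref{lem:late} is applied to a round, $m=B$ or $c=0$, so at most $m$ packets are late for it. Thus there are at most $|\PO|$ late packets in all. By~\eqref{eq:total}, it remains to check the hypothesis of Lemma~\ref{lem:credit} for every other $\OPT$ packet $p$.

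Let $M$ be the highest level just before $p$ arrives. If the buffer is not full at that moment, then $M=k$ and the hypothesis holds. Otherwise we claim that, after any number $j<B$ of further transmissions, the queue begins with $B-j$ packets of residual work at most $M$.

The claim is true initially. It is preserved by processing, by transmitting the head, and by admitting a packet to an empty cell. Pushing out a packet of residual work above $M$ leaves the first $B-j$ packets in place. Pushing out a packet of residual work at most $M$ leaves a full buffer in which every packet has residual work at most $M$, because the dropped packet was a largest one. This proves the claim.

The round ends no later than the $B$th further transmission. Hence, for the rest of the round, $\PO$ processes only packets of residual work at most $M$. Since $p$ is not late, the hypothesis holds.\qed
\end{proof}

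\section{Conclusion}

Charging $1/j$ for the step of a buffer cell from level $j$ to $j-1$ gives logarithmic bounds for both push-out policies on one core, for every buffer size. The proofs do not depend on which of several largest packets is pushed out. For $\LPO$ they also do not depend on the order of processing before the marking. We do not claim that the bounds are tight: the lower bounds in~\cite{KLNST} are of order $\log_Bk$, which leaves a gap when $B$ is large.

\section*{Appendix}

The proof of Theorem~\ref{thm:lpo} concedes up to $m_i+m_{i+1}$ packets to $\OPT$ in iteration $i$. Here we concede at most $m_i$ and defer the rest to the next iteration.

\begin{theorem}
\label{thm:sharp}
For all $B,k\ge1$, $\LPO$ is $(H_k+1)$-competitive, and hence $(\ln k+2)$-competitive.
\end{theorem}

We change one rule. Credit released by arrivals that come after the marking in iteration $i$ now goes to a \emph{pool} for that iteration. Let $C_i$ be the set of packets that $\LPO$ holds at the end of iteration $i$, with $C_0=\emptyset$. All of them arrived after the marking, and $\LPO$ has not yet processed them.

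\begin{lemma}
\label{lem:pool}
Let $D$ be a set of at most $B-m_i$ packets that arrive in iteration $i$ after the marking. Then $|D|\le|C_i|$, and the pool of iteration $i$ holds at least $\sum_{p\in D}(k-r(p))/k$.
\end{lemma}
\begin{proof}
We first show that, for each $j$, the set $C_i$ has at least as many packets of requirement at most $j$ as $D$ does. This is clear if $\LPO$ drops no such packet of $D$ during the iteration. If it drops one, then at that moment its buffer is full and all levels are at most $j$. At least $B-m_i\ge|D|$ cells then hold unmarked packets. These cells stay occupied until the end of the iteration, and their levels do not rise, which gives the comparison.

Taking $j=k$ gives $|D|\le|C_i|$. Summing over $j=1,\dots,k-1$ gives
\[
\sum_{p\in D}(k-r(p))\le\sum_{q\in C_i}(k-r(q)).
\]
The cell of each $q\in C_i$ was empty at the marking or later, and arrivals alone then lowered it from $k$ to $r(q)$. Each of these $k-r(q)$ steps put at least $1/k$ into the pool.\qed
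\end{proof}

\begin{proof}[of Theorem~\ref{thm:sharp}]
Starting from $D_0=\emptyset$, we construct sets $D_i$ of deferred packets that satisfy the hypothesis of Lemma~\ref{lem:pool}. The pool of iteration $i$ pays $(k-r(p))/k$ to each $p\in D_i$.

Let $A_i$ consist of $D_{i-1}$ and the $\OPT$ packets that arrive in iteration $i$. Let $L_i\subseteq A_i$ consist of those that $\OPT$ still holds at the end of the iteration, so $|L_i|\le B$. At most $m_i$ packets of $L_i$ arrived before the marking of iteration $i$. This is clear if $m_i=B$. If $m_i<B$, then $\LPO$ drops nothing in this iteration before the marking, so exactly $m_i-|C_{i-1}|$ packets arrive in that period, while $|D_{i-1}|\le|C_{i-1}|$ by Lemma~\ref{lem:pool}.

Concede the $\min\{m_i,|L_i|\}$ earliest packets of $L_i$, and let $D_i$ consist of the others. They number at most $B-m_i$ and arrived after the marking, as required.

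Each $p\in A_i\setminus L_i$ collects a unit of credit, for one of three reasons.
\begin{enumerate}
\item If $p$ arrives in iteration $i$ before the marking, its credit is not affected by the new rule, and the proof of Theorem~\ref{thm:lpo} applies.
\item If $p$ arrives in iteration $i$ after the marking, then $\OPT$ processes it in a slot in which a level falls from $1$ to $0$. That slot pays one unit.
\item If $p\in D_{i-1}$, then $C_{i-1}\ne\emptyset$, so no idle slot separates iterations $i-1$ and $i$. Each of the $r(p)$ slots in which $\OPT$ processes $p$ therefore pays at least $1/k$, and the pool pays $(k-r(p))/k$.
\end{enumerate}
In the last iteration $C_i$ is empty, and hence so is $D_i$. Thus every $\OPT$ packet collects a unit of credit or is conceded. By~\eqref{eq:total},
\[
|\OPT|\le H_k|\LPO|+\sum_i m_i=(H_k+1)|\LPO|.
\]
This proves the theorem.\qed
\end{proof}

\end{document}
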